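# A short proof of the sharp convergence rate of the Lanczos method for an elliptic model problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke determined the exact asymptotic error of the Lanczos approximation to the smallest Dirichlet eigenvalue of $Lu=-u''$ on $(0,1)$, when the method is applied to $L^{-1}$ with initial function $y(t)=t$. This note gives a short, self-contained proof of his theorem, including the constant. Parseval's identity encloses the error in terms of a single inner product, which is then evaluated by integration by parts. Hanke's superlinear upper bound for compact positive definite operators with algebraically decaying eigenvalues follows from the same enclosure.

**Key words.** Lanczos method, superlinear convergence, Ritz values, Rodrigues' formula.

**AMS subject classifications.** 65F15, 65N25

## 1. Introduction

The smallest eigenvalue $\mu_1$ of a positive definite selfadjoint elliptic operator $L$ can be computed by applying the Lanczos method to $K=L^{-1}$. Suppose that the eigenvalues $\lambda_1>\lambda_2>\cdots$ of $K$ decay like $n^{-s}$, and that the initial vector is not orthogonal to the first eigenvector. Hanke [5, Theorem 2.1] showed that the largest Ritz value $\lambda_{1,k}$ after $k$ steps then has error $O((q/k)^{2sk})$ for some $q>0$. His main result [5, Theorem 3.3] shows that a rate of this form is attained. For $Lu=-u''$ on $(0,1)$, with Dirichlet conditions and initial function $y(t)=t$,

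$$
\frac1{\lambda_{1,k}}-\mu_1\;\simeq\;\frac{\pi^4}{64}\,k^{-3}\Big(\frac{\pi e}{4k}\Big)^{4k},\qquad k\to\infty. \tag{1.1}
$$

Here $a_k\simeq b_k$ means $a_k/b_k\to1$.

The proof in [5] uses the general upper bound to reduce the error to a quotient $p_k(\lambda_1)/p_k'(\lambda_1)$, where $p_k$ is the $k$th orthogonal polynomial of the process. It then identifies $p_k$ through the orthogonality measure of the Lommel polynomials. The numerator is found from Bessel function asymptotics, and the denominator from a differentiation formula and Hurwitz' limit theorem for Lommel polynomials.

Asymptotically exact eigenvalue errors are also known in related settings. See Babuška and Osborn [1] for Galerkin methods, and Ikebe et al. [6] for truncations of compact tridiagonal matrices, under conditions on the components of the eigenvector. The work closest to this note is that of Burns, Fontana, Lecoanet and Vasil [2] on Gegenbauer tau discretizations of the second derivative. The odd part of their Legendre case is equivalent to the model problem, and there the identity (2.4) below is equivalent to their Proposition 3.2. Their analysis covers a whole family of discretizations and every fixed eigenvalue. It derives that identity from a spectral determinant, expresses the leading coefficient by a Bessel function, and locates the discrete eigenvalue in a complex disc for sufficiently large degree.

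The purpose of this note is to show that (1.1) needs considerably less. Once the largest Ritz value exceeds $\lambda_2$, all remainder terms in (2.4) have the same sign, and their sum tends to zero by compactness. In the model problem this is the case from the first step on, because $1/15>1/(4\pi^2)$. Hence no preliminary convergence theorem or further localization of roots is required. No Lommel or Bessel functions occur, and no recurrence coefficients have to be computed.

The whole proof consists of Theorem 2.1, Lemmas 3.1 and 3.2, and their combination in Theorem 3.3. As in [5], all statements concern exact arithmetic and the undiscretized operator. Section 4 gives a numerical illustration.

## 2. A general two-sided bound

Let $K$ be a compact, selfadjoint, positive definite operator in a real Hilbert space. Let $\{x_n\}$ be an orthonormal basis of eigenvectors, with eigenvalues $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots>0$. Assume that the Lanczos process with initial vector $y$ does not terminate, i.e., that $y,Ky,K^2y,\dots$ are linearly independent. Orthonormalizing this sequence gives the Lanczos vectors $v_0,v_1,v_2,\dots$. Thus, with

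$$
\mathcal K_k=\operatorname{span}\{y,Ky,\dots,K^{k-1}y\},
$$

$v_k$ is, up to sign, the unit vector in $\mathcal K_{k+1}$ that is orthogonal to $\mathcal K_k$. The largest Ritz value is

$$
\lambda_{1,k}=\max_{0\ne u\in\mathcal K_k}\frac{\langle Ku,u\rangle}{\langle u,u\rangle}. \tag{2.1}
$$

It is nondecreasing in $k$ and at most $\lambda_1$. A maximizer $u$ is called a Ritz vector. By stationarity, its residual $Ku-\lambda_{1,k}u$ is orthogonal to $\mathcal K_k$. Finally, put

$$
c_k=\langle v_k,x_1\rangle,\qquad \alpha_k=\langle Kv_k,v_k\rangle .
$$

**Theorem 2.1.** *Suppose that $\lambda_{1,k_0}>\lambda_2$ for some $k_0$. Then*

$$
1\;\le\;\frac{\lambda_1c_k^2}{\lambda_1-\lambda_{1,k}}\;\le\;1+\frac{\alpha_k}{\lambda_{1,k}-\lambda_2},\qquad k\ge k_0, \tag{2.2}
$$

*and $\lambda_1-\lambda_{1,k}\simeq\lambda_1c_k^2$ as $k\to\infty$.*

*Proof.* Let $k\ge k_0$, write $\theta=\lambda_{1,k}$, and let $u$ be a Ritz vector. Its residual lies in $\mathcal K_{k+1}$ and is orthogonal to $\mathcal K_k$, so it is a multiple of $v_k$. It is nonzero because $y,\dots,K^ky$ are independent. In particular $u$ is not a multiple of $x_1$, so that $\theta<\lambda_1$. Scale $u$ so that

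$$
Ku-\theta u=v_k. \tag{2.3}
$$

With $\xi_n=\langle v_k,x_n\rangle$ this gives $\langle u,x_n\rangle=\xi_n/(\lambda_n-\theta)$. Since $u\perp v_k$, (2.3) and Parseval's identity yield

$$
1=\langle Ku,v_k\rangle=\frac{\lambda_1c_k^2}{\lambda_1-\theta}-\sum_{n\ge2}\frac{\lambda_n\xi_n^2}{\theta-\lambda_n}. \tag{2.4}
$$

Every denominator in the sum is at least $\theta-\lambda_2>0$, and the numerators add up to at most $\sum_{n\ge1}\lambda_n\xi_n^2=\alpha_k$. This proves (2.2).

A compact operator maps an orthonormal sequence to a null sequence, so $\alpha_k\to0$. As $\lambda_{1,k}-\lambda_2\ge\lambda_{1,k_0}-\lambda_2>0$, the right-hand side of (2.2) tends to one. $\square$

Identity (2.4) is a form of the classical secular equation for a symmetric eigenvalue problem with one linear constraint, here $u\perp v_k$; cf. Golub [4].

The general upper bound of [5] can be recovered by estimating $c_k$. The test polynomial below is the one used there, up to normalization. This corollary is not needed for (1.1).

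**Corollary 2.2.** *Let $\eta=\langle y,x_1\rangle\ne0$. Then $\lambda_1-\lambda_{1,k}\simeq\lambda_1c_k^2$. If, in addition, $\lambda_n=O(n^{-s})$ for some $s>0$, then there are $C,q>0$ such that*

$$
0\le\lambda_1-\lambda_{1,k}\le C\,(q/k)^{2sk},\qquad k=1,2,\dots. \tag{2.5}
$$

*Proof.* Since $\lambda_1^{-j}K^jy\to\eta x_1$, (2.1) shows that $\lambda_{1,k}\to\lambda_1$. Hence Theorem 2.1 applies.

For the second assertion let

$$
p(\lambda)=\prod_{j=2}^k\frac{\lambda-\lambda_j}{\lambda_1-\lambda_j},\qquad M_k=\prod_{j=2}^k\frac{\lambda_j}{\lambda_1-\lambda_2}.
$$

Then $p(\lambda_1)=1$ and $|p(\lambda_n)|\le M_k$ for $n\ge2$, so $\|p(K)y-\eta x_1\|\le M_k\|y\|$. As $p(K)y\perp v_k$, it follows that $|\eta c_k|\le M_k\|y\|$. The decay assumption gives $M_k\le(A^k/k!)^s\le(Ae/k)^{sk}$ for some $A>0$. The left inequality in (2.2) now proves (2.5) for large $k$, and enlarging $C$ covers the remaining indices. $\square$

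The bound (2.5) also holds if $\eta\neq0$ and the process terminates. The final Krylov subspace then contains $\lim_j\lambda_1^{-j}K^jy=\eta x_1$, so the error is eventually zero.

## 3. The model problem

From now on let

$$
Lu=-u'',\qquad \mathcal D(L)=H^2(0,1)\cap H_0^1(0,1)\subset L^2(0,1), \tag{3.1}
$$

and take $K=L^{-1}$ and $y(t)=t$. Then $\lambda_n=(n\pi)^{-2}$ and $x_n(t)=\sqrt2\sin n\pi t$.

**Lemma 3.1.** *For every $k\ge1$ one has $\mathcal K_k=\operatorname{span}\{t,t^3,\dots,t^{2k-1}\}$. In particular, the process does not terminate. Moreover, $\lambda_{1,1}>\lambda_2$.*

*Proof.* Differentiating twice and checking the boundary values shows that

$$
Kt^j=\frac{t-t^{j+2}}{(j+1)(j+2)}.
$$

By induction, $K^jy$ is an odd polynomial of exact degree $2j+1$, which determines $\mathcal K_k$. Finally,

$$
\lambda_{1,1}=3\int_0^1\frac{t-t^3}{6}\,t\,dt=\frac1{15}>\frac1{4\pi^2}=\lambda_2.\qquad\square
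$$

The Lanczos vectors are therefore the normalized odd Legendre polynomials. The next proof is the classical computation with Rodrigues' formula, written out so that no property of these polynomials has to be quoted.

**Lemma 3.2.** *As $k\to\infty$,*

$$
c_k^2\simeq\frac{\pi^2}{64}\,k^{-3}\Big(\frac{\pi e}{4k}\Big)^{4k}. \tag{3.2}
$$

*Proof.* Put $m=2k+1$ and $R=(d/dt)^m(t^2-1)^m$. This is an odd polynomial of degree $m$, with $R^{(m)}=(2m)!$. For a smooth odd function $f$, integrate $fR$ by parts $m$ times over $[-1,1]$. The boundary terms vanish, and the initial and final integrands are even. Hence

$$
\langle f,R\rangle=\int_0^1f^{(m)}(t)\,(1-t^2)^m\,dt. \tag{3.3}
$$

Taking $f=t,t^3,\dots,t^{m-2}$ shows that $R\perp\mathcal K_k$, so $v_k=\pm R/\|R\|$ by Lemma 3.1. Taking $f=x_1$ and $f=R$ then gives

$$
c_k^2=\frac{\langle x_1,R\rangle^2}{\langle R,R\rangle}=\frac{2\pi^{2m}}{(2m)!}\,\frac{I_m(\pi)^2}{I_m(0)},\qquad I_m(\omega)=\int_0^1(1-t^2)^m\cos\omega t\,dt. \tag{3.4}
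$$

For fixed $\omega$, dominated convergence with majorant $e^{-\tau^2}$ yields

$$
\sqrt m\,I_m(\omega)=\int_0^{\sqrt m}\Big(1-\frac{\tau^2}m\Big)^m\cos\frac{\omega\tau}{\sqrt m}\,d\tau\;\longrightarrow\;\int_0^\infty e^{-\tau^2}d\tau=\frac{\sqrt\pi}2 .
$$

Consequently,

$$
c_k^2\simeq\sqrt{\frac{\pi}{2k}}\;\frac{\pi^{4k+2}}{(4k+2)!}.
$$

By Stirling's formula $(4k+2)!\simeq16k^2\sqrt{8\pi k}\,(4k/e)^{4k}$, and (3.2) follows. $\square$

**Theorem 3.3** (Hanke [5])**.** *Let $L$ be given by (3.1), so that $\mu_1=\pi^2$. Let $\lambda_{1,k}$ be the largest Ritz value after $k$ Lanczos steps for $L^{-1}$ with initial function $y(t)=t$. Then*

$$
\frac1{\lambda_{1,k}}-\mu_1\;\simeq\;\frac{\pi^4}{64}\,k^{-3}\Big(\frac{\pi e}{4k}\Big)^{4k},\qquad k\to\infty.
$$

*Proof.* By Lemma 3.1, Theorem 2.1 applies with $k_0=1$ and gives $\lambda_1-\lambda_{1,k}\simeq\lambda_1c_k^2$. This tends to zero by Lemma 3.2. Therefore

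$$
\frac1{\lambda_{1,k}}-\mu_1=\frac{\lambda_1-\lambda_{1,k}}{\lambda_1\lambda_{1,k}}\simeq\frac{c_k^2}{\lambda_1}=\pi^2c_k^2,
$$

and (3.2) completes the proof. $\square$

The same argument gives the size of the usual a posteriori bound $\varepsilon_k$, the residual norm of the normalized Ritz vector. With the scaling (2.3),

$$
\varepsilon_k^{-2}=\|u\|^2=\sum_{n\ge1}\frac{\xi_n^2}{(\lambda_n-\theta)^2}=\frac{c_k^2}{(\lambda_1-\theta)^2}+O(1)\simeq\frac1{\lambda_1^2c_k^2}.
$$

Thus $\varepsilon_k\simeq\frac1{8\pi}k^{-3/2}\big(\frac{\pi e}{4k}\big)^{2k}$, which recovers the last asymptotic formula of [5, Section 3].

The connection with [2] can also be read off from (2.3). The odd polynomial $w=Ku$ satisfies $w+\theta w''=v_k$ and $w(\pm1)=0$. These are the equations of the Legendre tau method for the odd modes, whose tridiagonal structure is described by Charalambides and Waleffe [3].

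## 4. A numerical example

Table 4.1 illustrates (2.2) for the model problem. The Ritz values and the numbers $\alpha_k=2/((4k+1)(4k+5))$, $k\ge1$, are those of the tridiagonal matrix given in [5, (3.16)], and $c_k$ is given by (3.4). None of the proofs depends on these figures.

**Table 4.1.** *The enclosure (2.2) for $Lu=-u''$ and $y(t)=t$.*

| $k$ | $\lambda_1-\lambda_{1,k}$ | $\lambda_1c_k^2$ | quotient in (2.2) | upper bound in (2.2) |
|---|---|---|---|---|
| 1 | $3.465\cdot10^{-2}$ | $3.884\cdot10^{-2}$ | 1.121 | 2.075 |
| 2 | $7.299\cdot10^{-4}$ | $8.859\cdot10^{-4}$ | 1.214 | 1.227 |
| 3 | $3.387\cdot10^{-6}$ | $3.742\cdot10^{-6}$ | 1.105 | 1.119 |
| 4 | $4.680\cdot10^{-9}$ | $4.964\cdot10^{-9}$ | 1.061 | 1.074 |

The quantity $\lambda_1c_k^2$ bounds the error from the first step on, and after four steps it exceeds the error by about six percent.
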